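# Partial Curvature Generically Suffices for Adam in Zero-Sum Games If and Only If No Sign Vector Is Flat

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a local Nash equilibrium of a zero-sum game between players of equal dimension, any nonzero curvature makes gradient descent-ascent converge for almost every interaction matrix. Feng, Ou and Wang carried this over to Adam Descent-Ascent (Adam-DA) through a linearization, which describes the algorithm while its gradients are below $\sqrt\epsilon$. We ask whether partial curvature suffices uniformly in $\epsilon$, and find that the answer is combinatorial. For almost every interaction, Adam-DA with step size $h$ reaches accuracy $O(h+\sqrt\epsilon)$ in $O(1/h)$ steps if and only if the kernel of the curvature matrix contains no $\pm1$ vector. Every shift-invariant regularizer violates this condition. We prove that such a regularizer can steer Adam-DA onto a cycle on which it no longer acts, and hold it there for $\Omega(h^{-2}/\log(1/h))$ steps when $\epsilon\le h^2$. For rank-one interactions this happens from most initializations. We also show that deciding uniform attraction at a Nash equilibrium is coNP-hard.

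## 1 Introduction

Gradient methods can converge in zero-sum games with very little convexity. The interaction between the players rotates the iterates, so curvature in one direction eventually damps all the others. Wang and Chizat (2023) proved that such *partial curvature* generically suffices for Gradient Descent-Ascent (GDA). Feng, Ou and Wang (2026) adopted their condition and determined the step sizes for which Adam-DA converges locally.

Their analysis linearizes Adam at the equilibrium, where its denominator equals $\sqrt\epsilon$ in every coordinate. In practice $\epsilon$ is tiny, and Adam normalizes each coordinate separately. This leads to the following question:

*Does partial curvature still suffice when Adam is actually adaptive, that is, on a neighborhood and with constants that do not depend on $\epsilon$?*

A game with three variables shows what can go wrong:
$$f(x,y)=\tfrac{\alpha}{2}(x_1-x_2)^2+(x_1+2x_2)\,y. \tag{1}$$
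When $x_1=x_2$, the two $x$-derivatives are $y$ and $2y$. GDA moves the two coordinates at different speeds, which activates the penalty and damps the rotation. Adam moves them at the same speed, so the penalty stays inactive. We show that this is the only generic obstruction.

### 1.1 Summary of Contributions and Limitations

**Contributions on Local Convergence.** We give a sufficient condition for attraction that is uniform in $h$ and $\epsilon$ (Theorem 4.2). We then classify the curvature matrices for which it holds under generic interaction (Theorem 4.3). For diagonal interactions and weak rank-one curvature, uniform attraction is equivalent to a distinct-subset-sums property (Theorem 4.5). The spectral condition of earlier work is therefore neither necessary nor sufficient.

**Contributions on Undamped Cycles.** In interaction-dominated games, the cycle that avoids the curvature can attract an open cone of initializations. There the gradient norm of Adam-DA stays bounded below for a nearly quadratic number of steps in $1/h$ (Theorem 5.2). In (1), the cone contains all but an $O(\alpha^2)$ fraction of initial directions. The results hold for all momentum parameters with $\beta^2<\rho$, including negative $\beta$.

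**Limitations.** Gradients are deterministic. Our positive results stop at distance $O(h+\sqrt\epsilon)$ from the equilibrium. For fixed positive $h$ and $\epsilon$, our negative results are lower bounds on time and do not exclude eventual convergence.

### 1.2 Related Works

**Local Convergence in Zero-Sum Games.** Nagarajan and Kolter (2017) showed that strong concavity for one player can stabilize both. Wang and Chizat (2023) found the exact spectral condition, and Feng et al. (2026) treated Adam-DA under it. These are the closest works to ours. Hsieh et al. (2021) exhibited spurious attracting cycles in nonconvex-nonconcave games. Our cycles occur in convex-concave quadratic games on which GDA converges globally.

**Adam and Sign Descent.** The view of Adam as a sign method is standard (Balles and Hennig, 2018; Ma et al., 2022), and Feng et al. use a smoothed sign flow as a baseline. In minimization, Bock and Weiß (2022) and Fong and Yang (2026) construct cycles of Adam at the scale of the step size. The latter also reduce Adam with $\epsilon=0$ to a scalar recursion on an invariant subspace. The amplitude of our cycles does not depend on the step size.

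**Relay Systems.** The $\ell_1$ Lyapunov function for sign dynamics is classical in sliding mode control (Utkin, 1992), as is the use of homogeneity to obtain robustness (Levant, 2005). Forti and Nistri (2003) prove finite-time convergence under diagonal stability, which would here require curvature along every coordinate axis. Our analysis of cycles uses the quadratic invariant of alternating GDA from Bailey et al. (2020).

## 2 Preliminaries

**Notations.** Let $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and $N=d_1+d_2$. A *sign vector* has all its entries in $\{\pm1\}$, and $\mathbf 1$ is the all-ones vector. We write $|\cdot|$ for the Euclidean norm and $u_Z$ for the restriction of $u$ to an index set $Z$. Constants $c,C>0$ may change from line to line.

**Zero-Sum Games.** We consider $\min_x\max_y f(x,y)$ with $f\in C^2$ and a local Nash equilibrium at the origin. Put $F=(\nabla_xf,-\nabla_yf)$ and
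$$J=DF(0)=S+A,\qquad S=\begin{bmatrix}P&0\\0&Q\end{bmatrix},\qquad A=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix}.$$
We call $S$ the *curvature* and $B$ the *interaction*. We use only that $F(0)=0$ and $P,Q\succeq0$. Our $J$ is the negative of the Jacobian in Feng et al.

**Adam in Zero-Sum Games.** Adam-DA applies Adam (Kingma and Ba, 2015) to $F$. With $m_0=v_0=0$ and coordinatewise operations,
$$m_{n+1}=\beta m_n+(1-\beta)F(z_n),\qquad v_{n+1}=\rho v_n+(1-\rho)F(z_n)^2,$$
$$z_{n+1}=z_n-h\,\frac{m_{n+1}/(1-\beta^{n+1})}{\sqrt{v_{n+1}/(1-\rho^{n+1})+\epsilon}}.$$
Throughout, $\beta\in(-1,1)$ and $\rho\in(\beta^2,1)$ are fixed.

**The Spectral Condition.** Feng et al. work under the following assumption. We use it only for comparison.

**Assumption 2.1.** No complex eigenvector of $A$ lies in $\ker S$, and some eigenvalue $\lambda$ of $J$ has $|\Im\lambda|>|\Re\lambda|$.

The first part is equivalent to all eigenvalues of $J$ having positive real part. If $d_1=d_2$ and $S\ne0$, it holds for almost every $B$ (Wang and Chizat, 2023, Theorem 2.1). Under Assumption 2.1, Adam-DA converges locally when $h<c(J,\beta)\sqrt\epsilon$, for an explicit constant $c(J,\beta)$ (Feng et al., 2026, Theorem 4.4).

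## 3 Continuous-Time Model

We need a model that remains valid as $\epsilon\to0$, including when partial derivatives change sign or stay near zero. We use a class of paths. Set
$$U=\frac{2}{(1-|\beta|)\sqrt{(1-\rho)(1-\beta^2/\rho)}}.$$

**Definition 3.1.** A Lipschitz curve $z(t)$ is a *$\delta$-sign path* of a vector field $F$ if $u=-\dot z$ satisfies, for almost every $t$ and every $i$,
$$|u_i|\le U,\qquad \big|\,|F_i(z)|\,u_i-F_i(z)\big|\le\delta .$$

In particular,
$$|u_i-\operatorname{sign}F_i|\le\min\{U+1,\ \delta/|F_i|\}. \tag{2}$$
Changing $F$ by at most $\mu$ along the path increases $\delta$ by at most $(U+1)\mu$. Solutions of the SignGDA-flow of Feng et al. are $\sqrt\epsilon$-sign paths.

**Proposition 3.2.** Let $F$ be $\Lambda$-Lipschitz in the sup norm. The piecewise linear curve with $z(nh)=z_n$ is a $C(h+\sqrt\epsilon)$-sign path of $F$, where $C$ depends only on $\beta,\rho,\Lambda$. This includes $\epsilon=0$ if no coordinate of $F(z_0)$ vanishes.

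To describe the limit $\delta\to0$, define the set of *admissible velocities*
$$\mathcal V(J)=\big\{u\in[-U,U]^N:\ \text{for some } Z\subsetneq\{1,\dots,N\},\ (Ju)_Z=0\text{ and }|u_i|=1\text{ for all }i\notin Z\big\}.$$
This set is compact and contains every sign vector.

**Lemma 3.3.**

(a) Let $z^k$ be $\delta_k$-sign paths of fields $F_k$ on a compact time interval. Suppose that their initial points are bounded, $\delta_k\to0$, and $F_k(z)\to Jz$ locally uniformly. Then a subsequence converges uniformly to a $0$-sign path of $z\mapsto Jz$.

(b) Along a $0$-sign path of $z\mapsto Jz$, for almost every $t$,
$$\tfrac{d}{dt}\|Jz\|_1=-u^\top Su,$$
and $u\in\mathcal V(J)$ if $Jz\neq0$.

Thus curvature acts on the signs of the gradient, whatever its magnitudes are. The proofs are in Appendix A.

## 4 Local Convergence

### 4.1 A Criterion That Does Not Involve $\epsilon$

**Definition 4.1.** The origin is *uniformly attracting* if there are $r_0,C>0$ such that, for all $h,\epsilon>0$ with $h+\sqrt\epsilon\le r_0$ and all $|z_0|\le r_0$, Adam-DA satisfies
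$$|z_n|\le C(h+\sqrt\epsilon)\qquad\text{for every } n\ge C|z_0|/h .$$

The order $|z_0|/h$ is the best possible, because each coordinate moves by at most $Uh$ per step. No relation between $h$ and $\epsilon$ is imposed.

**Theorem 4.2.** If $J$ is invertible and $\mathcal V(J)\cap\ker S=\emptyset$, then the origin is uniformly attracting.

### 4.2 Generic Interactions

Our main result fixes the curvature and varies the interaction, as Wang and Chizat do.

**Theorem 4.3.** Fix $P,Q\succeq0$. The following statements hold for every $C^2$ game with the given $P,Q,B$.

(i) Suppose that $\ker S$ contains no sign vector. Then the origin is uniformly attracting for Lebesgue-almost every $B$ that makes $J$ invertible.

(ii) Suppose that $\ker S$ contains a sign vector $(r,s)$. Then the origin is not uniformly attracting for any $B$ in the nonempty open cone
$$\mathcal O_{r,s}=\{B:\ r_i(Bs)_i>0\text{ and } s_j(B^\top r)_j>0\text{ for all }i,j\}.$$

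If $B$ is invertible, so is $J$: the equation $Ju=0$ gives $u^\top Su=0$, hence $Su=0$ and $Au=0$. So for $d_1=d_2$, *uniform attraction holds for almost every interaction if and only if $\ker S$ contains no sign vector.*

The set of bad interactions can be large in every dimension.

**Corollary 4.4.** If $B$ has i.i.d. centered Gaussian entries, uniform attraction fails with probability at least $2^{-N}\,\#(\ker S\cap\{\pm1\}^N)$.

For example, let $d_1=d_2\ge2$. The game $x^\top By+x_1^2$ is uniformly attracting with probability one. The game $x^\top By+\frac12(x_1-x_2)^2$ is uniformly attracting with probability at most $1/2$. These two random games differ by a rotation, so GDA behaves identically on them.

### 4.3 Diagonal Interactions

**Theorem 4.5.** Let $f=\frac\alpha2(a^\top x)^2+\sum_{i=1}^d b_ix_iy_i$, where $\alpha>0$ and $\alpha U\|a\|_1^2<\min_ib_i$. The origin is uniformly attracting if and only if the $2^d$ subset sums of $a_1,\dots,a_d$ are distinct.

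Consequently, deciding uniform attraction is coNP-hard, even for rational convex-concave quadratic games that have rank-one curvature and satisfy Assumption 2.1.

The choice $a=(1,2)$, $b=(1,1)$ gives a uniformly attracting equilibrium at which $J$ has eigenvalues $\pm\mathrm i$. So Assumption 2.1 is not necessary either. The proofs for this section are in Appendix B.

## 5 Attraction to Undamped Cycles

Theorem 4.3(ii) uses special initial points. This raises a second question:

*Does Adam-DA find the undamped cycle by itself, and how long does it stay there?*

### 5.1 Coordinates Around the Cycle

Adam commutes with sign changes of coordinates, so we take $r=\mathbf 1$ and $s=\mathbf 1$. Thus $P\mathbf 1=0$, $Q\mathbf 1=0$, and the matrices $D_x=\operatorname{Diag}(B\mathbf 1)$ and $D_y=\operatorname{Diag}(B^\top\mathbf 1)$ are positive definite. We study the interaction-dominated family $J_\alpha=A+\alpha S$ with $\alpha$ small.

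Equip $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ with the inner products weighted by $D_x$ and $D_y$. Let $X$ and $Y$ be the orthogonal complements of $\mathbf 1$ in these spaces. Norms and adjoints on $X$ and $Y$ refer to these inner products. Write
$$x=p\mathbf 1+\xi,\qquad y=q\mathbf 1+\eta,\qquad w=(\xi,\eta)\in X\times Y,\qquad R(z)=|p|+|q|.$$
The undamped cycles are the curves on which $w=0$ and $R$ is constant. The amplitude $R$ bounds the gradient norm from below. Indeed, summing the coordinates within each block gives
$$\|J_\alpha z\|_1\ge(\mathbf 1^\top B\mathbf 1)\,R(z). \tag{3}$$

The matrix $D_x^{-1}B$ maps $\mathbf 1$ to $\mathbf 1$ and restricts to a map $T:Y\to X$. Its adjoint $T^*$ is the restriction of $D_y^{-1}B^\top$.

**Assumption 5.1.**

(a) $\|T\|<1$.

(b) No complex eigenvector of the operator $(\xi,\eta)\mapsto(T\eta,-T^*\xi)$ on $X\times Y$ lies in $\ker S$.

(c) If $t_1,\dots,t_k$ are the distinct nonzero singular values of $T$, then $\pi,\arcsin t_1,\dots,\arcsin t_k$ are linearly independent over $\mathbb Q$.

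### 5.2 A Lower Bound for Adam-DA

Put $\vartheta=\alpha$ if $T=0$, and $\vartheta=1$ otherwise.

**Theorem 5.2.** Under Assumption 5.1, there are $\alpha_0,c,C>0$, depending only on $P,Q,B,\beta,\rho,\Lambda$, with the following property. Let $0<\alpha\le\alpha_0$ and $\mu\ge0$. Let $F$ be $\Lambda$-Lipschitz with $|F(z)-J_\alpha z|\le\mu|z|$ for all $z$. Set
$$R_0=R(z_0),\qquad \delta=h+\sqrt\epsilon+\mu|z_0|,\qquad \Delta=\delta\log(R_0/\delta).$$
If $\vartheta|w_0|\le cR_0$ and $\delta\le cR_0$, then for all $n\le cR_0^2/(h\Delta)$,
$$|w_n|\le C\big(e^{-c\alpha nh/R_0}|w_0|+\Delta/\alpha\big),$$
$$|R(z_n)-R_0|\le C\big(\vartheta|w_0|+(1+nh/R_0)\Delta\big)\le R_0/2 .$$

The curvature therefore removes the component $w$ and leaves the amplitude almost unchanged. For a quadratic game with $\epsilon\le h^2$, halving the amplitude takes $\Omega\big(R_0^2/(h^2\log(R_0/h))\big)$ steps, against $O(R_0/h)$ under Theorem 4.2. The same order holds when $h$ is a fixed small multiple of $\sqrt\epsilon$, where the linearization at the equilibrium is stable.

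**Proposition 5.3.** Assumption 5.1 holds in each of the following cases.

(i) $d_1=d_2\ge2$, $S\ne0$, and $B$ has positive entries and lies outside a Lebesgue null set.

(ii) $B=ab^\top$ for positive vectors $a,b$, and $\ker P$ and $\ker Q$ are spanned by $\mathbf 1$. In this case $T=0$.

Case (ii) describes two teams with consensus penalties, such as Laplacians of connected graphs, that interact through weighted averages. It includes (1).

**Corollary 5.4.** In case (ii), suppose that $a$ and $b$ are not both constant vectors. For small $\alpha$, the quadratic game with Jacobian $J_\alpha$ satisfies Assumption 2.1. Nevertheless, the condition $\vartheta|w_0|\le cR_0$ of Theorem 5.2 holds on all but an $O(\alpha^2)$ fraction of the unit sphere.

The slowdown does not require an exact kernel.

**Corollary 5.5.** Fix $J_\alpha$ as in Corollary 5.4. There is $c>0$ such that, for every small $\mu>0$, some nonempty open set of strongly convex-strongly concave quadratic games has both of the following properties:

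- The Jacobian is within $\mu$ of $J_\alpha$, and all its eigenvalues have real part at least $c$.
- The constant $C$ in Definition 4.1 is at least $c/(\mu\log(1/\mu))$.

The proofs for this section are in Appendix C.

## 6 Conclusions

For GDA, curvature has to act on the eigenvectors of the interaction, and a generic interaction ensures that it does. For Adam-DA above the scale $\sqrt\epsilon$, curvature has to act on sign vectors, which do not move when the interaction is perturbed. Two regularizers that are equivalent for GDA can therefore behave very differently under Adam. It remains open whether minibatch noise releases Adam-DA from the undamped cycles, and what typical trajectories do when $\|T\|>1$.

## References

- Bailey, J. P., Gidel, G., and Piliouras, G. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. COLT, 2020.
- Balles, L. and Hennig, P. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. ICML, 2018.
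- Bock, S. and Weiß, M. G. Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070, 2022.
- Feng, Y., Ou, W., and Wang, X. Understanding dynamics of Adam in zero-sum games: An ODE approach. ICML, 2026. arXiv:2605.19392.
- Fong, Y. and Yang, H. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.
- Forti, M. and Nistri, P. Global convergence of neural networks with discontinuous neuron activations. IEEE Trans. Circuits Syst. I, 50, 2003.
- Hsieh, Y.-P., Mertikopoulos, P., and Cevher, V. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. ICML, 2021.
- Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. ICLR, 2015.
- Levant, A. Homogeneity approach to high-order sliding mode design. Automatica, 41, 2005.
- Ma, C., Wu, L., and E, W. A qualitative study of the dynamic behavior for adaptive gradient algorithms. MSML, 2022.
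- Nagarajan, V. and Kolter, J. Z. Gradient descent GAN optimization is locally stable. NeurIPS, 2017.
- Utkin, V. I. *Sliding Modes in Control and Optimization*. Springer, 1992.
- Wang, G. and Chizat, L. Local convergence of gradient methods for min-max games: Partial curvature generically suffices. NeurIPS, 2023. arXiv:2305.17275.
- Woeginger, G. J. and Yu, Z. On the equal-subset-sum problem. Information Processing Letters, 42, 1992.

## A Additional Materials for Section 3

### A.1 Proof of Proposition 3.2

Fix a coordinate $i$ and a step $n$, and write $g_k=F_i(z_k)$. The bias-corrected moments are $\hat m=\sum_{k=0}^na_kg_{n-k}$ and $\hat v=\sum_{k=0}^nb_kg_{n-k}^2$, where
$$\sum_k a_k=\sum_k b_k=1,\qquad |a_k|\le\frac{2|\beta|^k}{1-|\beta|},\qquad(1-\rho)\rho^k\le b_k\le\rho^k .$$
By Cauchy–Schwarz, $\hat m^2\le\hat v\sum_k a_k^2/b_k\le U^2\hat v$. So $u=\hat m/\sqrt{\hat v+\epsilon}$ satisfies $|u|\le U$. If $\epsilon=0$, then $g_0\neq0$ ensures $\hat v>0$.

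It follows that $|g_{n-k}-g_n|\le\Lambda Uhk$. The triangle inequality gives
$$|\hat m-g_n|\le\Lambda Uh\sum_k k|a_k|,\qquad\big|\sqrt{\hat v}-|g_n|\big|\le\Lambda Uh\Big(\sum_k k^2b_k\Big)^{1/2}.$$
Both sums are bounded independently of $n$. Hence
$$|g_n|u-g_n=\big(|g_n|-\sqrt{\hat v+\epsilon}\big)u+(\hat m-g_n)=O(h+\sqrt\epsilon).$$
Between grid points, $F_i$ changes by at most $\Lambda Uh$. ∎

### A.2 Proof of Lemma 3.3

(a) By Arzelà–Ascoli, a subsequence converges uniformly to a curve $z$ with $\|\dot z\|_\infty\le U$. On any compact interval where $(Jz)_i\ne0$, inequality (2) shows that $\dot z_i^k\to-\operatorname{sign}(Jz)_i$ in $L^\infty$. So $z$ is a $0$-sign path.

(b) Put $g=Jz$. Almost everywhere on $\{g_i=0\}$, both $g_i$ and $|g_i|$ have derivative zero, so $(Ju)_i=0$. On $\{g_i\ne0\}$ we have $u_i=\operatorname{sign}g_i$. Therefore
$$\tfrac d{dt}|g_i|=-u_i(Ju)_i\quad\text{almost everywhere.} \tag{4}$$
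Sum over $i$, and take $Z=\{i:g_i=0\}$. ∎

## B Additional Materials for Section 4

### B.1 Proof of Theorem 4.2

By compactness, $\gamma=\min_{u\in\mathcal V(J)}u^\top Su$ is positive. Modify $F$ outside a ball around the origin so that it is globally Lipschitz. Along a $\delta$-sign path of $F$ with $\delta>0$, the function $V(t)=\|Jz(t)\|_1$ is $L$-Lipschitz, where $L$ depends only on $J$ and $U$.

**Step 1: Halving.** We claim that there is $\kappa>0$ such that, for every such path,
$$\delta/\kappa\le V(t_0)\le\kappa\quad\Longrightarrow\quad V\big(t_0+V(t_0)/\gamma\big)\le V(t_0)/2. \tag{5}$$
Otherwise there are counterexamples with $V_k:=V(t_0)\to0$ and $\delta_k/V_k\to0$. The rescaled curves $z(t_0+V_kt)/V_k$ are $(\delta_k/V_k)$-sign paths of the fields $F(V_kz)/V_k$, which converge locally uniformly to $Jz$.

Lemma 3.3(a) gives a $0$-sign path with $\|Jz(0)\|_1=1$ and $\|Jz(1/\gamma)\|_1\ge1/2$. By Lemma 3.3(b), this norm decreases at rate at least $\gamma$ while it is positive. This is a contradiction.

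**Step 2: Iteration.** Suppose that $V(0)\le\kappa$ and $\delta\le\kappa^2$. Repeated use of (5) gives a time $t_1\le2V(0)/\gamma$ with $V(t_1)\le\delta/\kappa$. Until then, $V\le(1+L/\gamma)V(0)$.

After $t_1$, each excursion of $V$ above $\delta/\kappa$ lasts at most $\delta/(\kappa\gamma)$, by (5) applied at its start. Hence $V\le(1+L/\gamma)\delta/\kappa$ from $t_1$ on.

Apply this to Adam-DA with $\delta=C(h+\sqrt\epsilon)$, using Proposition 3.2. Since $J$ is invertible, $\|Jz\|_1$ is a norm. For small $r_0$, the path never leaves the ball on which $F$ is unmodified. ∎

### B.2 Proof of Theorem 4.3 and Corollary 4.4

**Part (i).** Let $J$ be invertible and let $u\in\mathcal V(J)\cap\ker S$, with index set $Z$. Then $u\ne0$ and $(Au)_Z=0$. By Theorem 4.2, it suffices to show that this confines $B$ to a null set.

If $u_x=0$, then $Z$ contains all the $x$-indices. This gives $Bu_y=0$ and hence $Ju=0$, which is impossible. So $u_x\neq0$, and likewise $u_y\ne0$.

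There are finitely many choices of $Z$ and of the signs $\sigma_i=u_i$ for $i\notin Z$. Fix one. The plane $\{u:u_i=\sigma_i\text{ for }i\notin Z\}$ has dimension $|Z|$ and contains a sign vector. Its intersection $E$ with $\ker S$ is therefore empty or of dimension at most $|Z|-1$. Let $E'$ be the relatively open subset of $E$ on which $u_x\ne0$ and $u_y\ne0$.

For $u\in E'$, we claim that the linear map $B\mapsto(Au)_Z$ is onto $\mathbb R^Z$. A linear relation among its components has the form $a\,u_y^\top=u_x\,b^\top$, with $(a,b)$ supported in $Z$. If the relation is nontrivial, then $(a,b)=\lambda u$ for some $\lambda\ne0$. But $u$ has an entry $\pm1$ outside $Z$, so this is impossible.

Thus $\{(u,B):u\in E',\ (Au)_Z=0\}$ is a smooth manifold of dimension $\dim E+d_1d_2-|Z|<d_1d_2$, or is empty. Its projection to the space of matrices $B$ is null.

**Part (ii).** The cone $\mathcal O_{r,s}$ is open and contains $rs^\top$. Let $B\in\mathcal O_{r,s}$, and consider the plane $W=\{(pr,qs):p,q\in\mathbb R\}\subset\ker S$. On this plane,
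$$J(pr,qs)=(qBs,\,-pB^\top r).$$

Let $\zeta_n$ be the iterates of Adam-DA for the field $Jz$, with step size $h'$, $\epsilon=0$ and $\zeta_0=(r,s)$. No coordinate of $J\zeta_0$ vanishes. With $\epsilon=0$, the update of a coordinate is odd in its gradient history and invariant under positive rescaling of that history. Since $\operatorname{sign}(Bs)=r$ and $\operatorname{sign}(B^\top r)=s$, induction gives $\zeta_n\in W$ for all $n$.

Suppose that the origin is uniformly attracting for $f$. Run Adam-DA on $f$ with $z_0=\lambda\zeta_0$, $h=\lambda h'$ and $\epsilon=\lambda^4$. Then $z_n/\lambda$ is Adam-DA for the field $F(\lambda z)/\lambda$, with step size $h'$ and stability parameter $\lambda^2$. Hence $z_n/\lambda\to\zeta_n$ as $\lambda\to0$, for each $n$. It follows that
$$|\zeta_n|\le Ch'\quad\text{whenever}\quad nh'\ge C|\zeta_0|.$$

Now let $h'\to0$. Proposition 3.2 and Lemma 3.3(a) give a $0$-sign path in $W$ that starts at $\zeta_0$ and reaches the origin. Its velocity lies in $\ker S$, so $\|Jz\|_1$ is constant by Lemma 3.3(b). This is a contradiction. ∎

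**Proof of Corollary 4.4.** Almost surely, $r^\top Bs$ has a maximizer over sign vectors that is unique up to $(r,s)\mapsto(-r,-s)$. Flipping one entry strictly lowers the value, so $B\in\mathcal O_{r,s}$. The law of $B$ is invariant under sign changes of rows and columns, so the maximizing pair is uniformly distributed. Apply part (ii). ∎

### B.3 Proof of Theorem 4.5

The subset sums are distinct exactly when no nonzero $r\in\{0,\pm1\}^d$ satisfies $a^\top r=0$.

**Distinct sums.** Suppose that $u\in\mathcal V(J)\cap\ker S$, so that $(Au)_Z=0$. If the index of $x_i$ is in $Z$, then $u_{y,i}=0$. So the index of $y_i$ is in $Z$, and then $u_{x,i}=0$. The same holds with $x$ and $y$ exchanged. Thus $u_x$ is a nonzero vector in $\{0,\pm1\}^d$ with $a^\top u_x=0$, a contradiction. Theorem 4.2 applies.

**Equal sums.** Take a nonzero $r\in\{0,\pm1\}^d$ with $a^\top r=0$. Let $(p,q)$ be a nonzero periodic solution of $\dot p=-\operatorname{sign}q$, $\dot q=\operatorname{sign}p$. Then $z^\circ=(pr,qr)$ is a $0$-sign path. We show that it is the only one with its initial point.

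Suppose that a $0$-sign path $z$ agrees with $z^\circ$ up to time $t_0$. Put $g=Jz$ and $u^\circ=-\dot z^\circ$. We have
$$\dot g_{x,i}=\alpha a_i\,a^\top\dot x+b_i\dot y_i,\qquad\dot g_{y,i}=-b_i\dot x_i,\qquad|\alpha a_i\,a^\top\dot x|<b_i .$$
If $r_i\ne0$, at most one of $g_{x,i}$ and $g_{y,i}$ vanishes at $t_0$. The other keeps its sign for a short time, and the displayed relations then fix the direction in which the first leaves zero. Hence, for a short time after $t_0$, we have $u=u^\circ$ on the coordinates with $r_i\ne0$.

Let $Z$ be the set of remaining coordinates. The difference $v=u-u^\circ$ is supported in $Z$, where $u^\circ$ and $Ju^\circ$ vanish. By (4),
$$\tfrac d{dt}\|g_Z\|_1=-v^\top Sv\le0 .$$
Since $g_Z(t_0)=0$, we obtain $g_Z=0$ and $Sv=0$. Then $(Av)_Z=0$, which forces $v=0$ because $B$ is diagonal and invertible. This proves uniqueness.

Start Adam-DA at $z^\circ(0)$, chosen arbitrarily close to the origin, and let $h,\epsilon\to0$. By Proposition 3.2 and Lemma 3.3(a), its path converges to $z^\circ$ on compact time intervals. So the origin is not uniformly attracting.

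**Hardness.** Deciding whether a list of positive integers has two different subsets with equal sums is NP-complete (Woeginger and Yu, 1992). Given such a list $a$, set $b_j=j$ and $\alpha=1/(4\lceil U\rceil\|a\|_1^2)$.

The eigenvectors of $A$ are the multiples of $(e_j,\pm\mathrm ie_j)$, and none lies in $\ker S$. Since $A$ is normal and $\|S\|\le1/4$, each eigenvalue of $J$ is within $1/4$ of some $\pm\mathrm ij$. Thus Assumption 2.1 holds. ∎

## C Additional Materials for Section 5

### C.1 Proof of Theorem 5.2

The proof has three steps.

- Step 1 follows a sign path through a quarter of the cycle. The coordinates of one player reverse at slightly different times, and these times determine the change in $w$.
- Step 2 shows that, over half a cycle, $w$ undergoes a perturbed step of alternating GDA. The perturbation has a damping part and a nonsmooth part of alternating sign, which averages out.
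- Step 3 sums the changes in amplitude and returns to Adam-DA.

Put $\hat P=D_x^{-1}P$ and $\hat Q=D_y^{-1}Q$. These matrices annihilate $\mathbf 1$ and take values in $X$ and $Y$, respectively. Dividing the two blocks of $J_\alpha z$ by $D_x$ and $D_y$ gives the field
$$G_x=q\mathbf 1+T\eta+\alpha\hat P\xi,\qquad G_y=-p\mathbf 1-T^*\xi+\alpha\hat Q\eta .$$
This rescaling changes $\delta$ in Definition 3.1 only by a constant factor.

Until the last paragraph of the proof, $z$ is any $\delta$-sign path of $G$ with $0<\delta\le R_0/e$, and $\Delta=\delta\log(R_0/\delta)\ge\delta$. Implied constants depend only on $P,Q,B,U$. In particular, they do not depend on $\alpha$.

Let $\Pi$ be the orthogonal projection onto $X$ or $Y$, as appropriate. Define
$$H_P(\tau)_i=\sum_j\hat P_{ij}\,|\tau_i-\tau_j|,$$
and define $H_Q$ in the same way. These maps are even and Lipschitz, and they vanish at $0$.

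**Step 1: One passage.**

**Lemma C.1.** Suppose that $p\ge|q|$ at some time. Let $R$ and $w=(\xi,\eta)$ be the values at that time, and put $\omega=\vartheta|w|$. Assume that $R\in[R_0/2,2R_0]$, and that $\alpha$ and $(\omega+\Delta)/R_0$ are sufficiently small.

(a) Within time $5R/4$, the path reaches the ray $p=q>0$. Until then, $R(z(t))=R+O(\omega+\Delta)$ and $w(t)=w+O(\omega+\Delta)$.

(b) If initially $p=-q$, this passage takes time at least $R/2$. Its final values satisfy $R'=R+O(\alpha\omega+\Delta)$, $\eta'=\eta+O(\Delta)$ and
$$\xi'=\xi-2T\eta-2\alpha\hat P(\xi-T\eta)+2\alpha\Pi H_P(T\eta)+O(\alpha^2|w|+\Delta). \tag{6}$$

*Proof.* Shift time so that the initial time $t_0\in[-R/2,R/2]$ equals the initial value of $q$. Then $p(t_0)=R-|t_0|$. By the definition of $\vartheta$, the vectors $T\eta$, $T^*\xi$, $\alpha\hat P\xi$ and $\alpha\hat Q\eta$ are all $O(\omega)$. Hence $G_y(t_0)\le-R/4$ coordinatewise.

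Let $t_1\le3R/4$ be maximal such that $G_y\le-R/8$ on $[t_0,t_1]$. On this interval, (2) gives $\dot y=\mathbf 1+O(\delta/R)$. Therefore
$$y(t)=t\mathbf 1+\eta+O(\delta),\qquad G_x(t)=t\mathbf 1+T\eta+\alpha\hat Px(t)+O(\delta). \tag{7}$$
Also, $\dot G_x=D_x^{-1}B\dot y+\alpha\hat P\dot x=\mathbf 1+O(\delta/R+\alpha)$. So each $G_{x,i}$ increases with slope in $[1/2,2]$. Changing variables in (2) gives
$$\int_{t_0}^{t_1}|u_{x,i}-\operatorname{sign}G_{x,i}|\,dt\le2\int_{-3R}^{3R}\min\{U+1,\delta/|g|\}\,dg=O(\Delta).$$
Thus
$$x_i(t)=x_i(t_0)-\int_{t_0}^t\operatorname{sign}G_{x,i}+O(\Delta). \tag{8}$$

Let $t'$ be the first time in $[t_0,t_1]$ at which some $G_{x,i}\ge0$, and put $t'=t_1$ if there is none. On $[t_0,t']$, equation (8) shows that $x(t)-x(t_0)$ is within $O(\Delta)$ of a multiple of $\mathbf 1$. So $G_x(t)=t\mathbf 1+O(\omega+\Delta)$ there.

If $t'<t_1$, this implies $t'\ge-O(\omega+\Delta)$. The slope bound then gives $G_{x,i}(t)\ge t/2-O(\omega+\Delta)$ for $t\ge t'$. In either case,
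$$\operatorname{sign}G_{x,i}(t)=\operatorname{sign}t\qquad\text{for }t\in[t_0,t_1]\text{ with }|t|>C(\omega+\Delta). \tag{9}$$

By (8) and (9),
$$x(t)=(R-|t|)\mathbf 1+\xi+O(\omega+\Delta).$$
Hence $G_y=-(R-|t|)\mathbf 1+O(\omega+\Delta)\le-R/5$ on $[t_0,t_1]$, and maximality forces $t_1=3R/4$. The difference $p-q$ is nonnegative at $t_0$ and negative at $t_1$. Let $t^*$ be its first zero. The formulas for $x(t)$ and $y(t)$ now give (a).

For (b), we have $t_0=-R/2$ and $t^*=R/2+O(\omega+\Delta)$. Each $G_{x,i}$ has a unique zero $\tau_i$, and $\tau_i=O(\omega+\Delta)$ by (9). Equation (8) becomes
$$x_j(t)=R+\xi_j+\tau_j-|t-\tau_j|+O(\Delta).$$
Substituting this into coordinate $i$ of (7) at $t=\tau_i$ gives
$$\tau=-T\eta-\alpha\hat P(\xi+\tau)+\alpha H_P(\tau)+O(\Delta). \tag{10}$$
The first two terms on the right lie in $X$. So the weighted mean of $\tau$ is $O(\alpha\omega+\Delta)$.

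At time $t^*$ we have $x=(R-t^*)\mathbf 1+\xi+2\tau+O(\Delta)$. Together with (7), this gives the claims about $R'=p+q$ and $\eta'$, and also $\xi'=\xi+2\Pi\tau+O(\Delta)$. Finally, (10) implies $\tau=-T\eta+O(\alpha|w|+\Delta)$. Inserting this into the right side of (10) proves (6). ∎

The substitution $(x,y)\mapsto(y,-x)$ turns $G$ into a field of the same form, with $(T,\hat P,\hat Q)$ replaced by $(T^*,\hat Q,\hat P)$. So the lemma applies in all four sectors of the $(p,q)$-plane. In the passage from the ray $p=q>0$ to the ray $q=-p>0$, it gives $\xi'=\xi+O(\Delta)$ and
$$\eta'=\eta+2T^*\xi-2\alpha\hat Q(\eta+T^*\xi)+2\alpha\Pi H_Q(T^*\xi)+O(\alpha^2|w|+\Delta). \tag{11}$$

We call these two passages together a *half-turn*. The next half-turn follows from the symmetry $z\mapsto-z$. Since $H_P$ and $H_Q$ are even, it obeys (6) and (11) with the signs of the $H$-terms reversed.

After at most two initial passages, and after replacing $z$ by $-z$ if necessary, the path is on the ray $p=-q>0$. Let $R^k$ and $w^k$ be its values after $k$ further half-turns. By part (a),
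$$R^0=R_0+O(\vartheta|w_0|+\Delta),\qquad|w^0|=O(|w_0|+\Delta).$$
For now, assume that the hypotheses of Lemma C.1 hold at each passage considered. Step 3 verifies this.

**Step 2: Contraction of $w$.** Define
$$M(\xi,\eta)=\big(\xi-2T\eta,\ \eta+2T^*(\xi-2T\eta)\big),\qquad \mathcal E(\xi,\eta)=|\xi|^2+|\eta|^2-2\langle\xi,T\eta\rangle .$$
The form $\mathcal E$ is positive definite by Assumption 5.1(a). For any $\xi,\eta,\xi',\eta'$, expanding the squares gives
$$\mathcal E(\xi',\eta')-\mathcal E(\xi,\eta)=|\xi'+T\eta|^2-|\xi-T\eta|^2+|\eta'-T^*\xi'|^2-|\eta+T^*\xi'|^2. \tag{12}$$
In particular, $M$ is orthogonal with respect to $\mathcal E$.

On a pair of singular vectors of $T$ with singular value $t$, the map $M$ has determinant $1$ and trace $2-4t^2$. Its eigenvalues there are $e^{\pm2\mathrm i\arcsin t}\neq-1$. On $\ker T^*\times\ker T$, it is the identity.

Write $\bar w=(\bar\xi,\bar\eta)=\frac12(I+M)w$, and set
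$$\Gamma(w)=\bar w^\top S\bar w,\qquad\Omega(w)=\langle\bar\xi,H_P(T\eta)\rangle+\big\langle\bar\eta,H_Q\big(T^*(\xi-2T\eta)\big)\big\rangle .$$
Equations (6), (11) and (12) give
$$w^{k+1}=Mw^k+O(\alpha|w^k|+\Delta), \tag{13}$$
$$\mathcal E(w^{k+1})=\mathcal E(w^k)-4\alpha\Gamma(w^k)+4\alpha(-1)^k\Omega(w^k)+O(\alpha^2|w^k|^2+\Delta|w^k|+\Delta^2). \tag{14}$$
Between any two points $w$ and $w'$, both $\Gamma$ and $\Omega$ change by at most $C(|w|+|w'|)\,|w-w'|$.

*The damping term.* By Cayley–Hamilton, the subspace
$$\{w:\ S(I+M)M^jw=0\text{ for }0\le j<N\}$$
is $M$-invariant. Suppose that it is nonzero. Its complexification then contains an eigenvector $(\xi,\eta)$ of $M$, with eigenvalue $\lambda\notin\{0,-1\}$. This eigenvector satisfies
$$P\xi=0,\qquad Q\eta=0,\qquad2T\eta=(1-\lambda)\xi,\qquad2\lambda T^*\xi=(\lambda-1)\eta .$$
So the span of $(\xi,0)$ and $(0,\eta)$ lies in $\ker S$ and is invariant under the operator in Assumption 5.1(b). It therefore contains an eigenvector of that operator, a contradiction.

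Thus $\sum_{j<N}\Gamma(M^jw)$ is a positive definite quadratic form. Since $M$ preserves $\mathcal E$, there is $c_1>0$ such that
$$\sum_{j=0}^{2\ell-1}\Gamma(M^jw)\ge c_1\ell\,\mathcal E(w)\qquad\text{for all }\ell\ge N.$$

*The alternating term.* For odd $\ell$, pair the index $j$ with $j+\ell$. This gives
$$\Big|\sum_{j=0}^{2\ell-1}(-1)^j\Omega(M^jw)\Big|\le\sum_{j=0}^{\ell-1}\big|\Omega(M^jw)-\Omega(M^jM^\ell w)\big|\le C_1\ell\,\|M^\ell-I\|\,\mathcal E(w),$$
where $C_1$ does not depend on $\ell$.

By Assumption 5.1(c) and Kronecker's theorem, the even multiples of the vector $(2\arcsin t_j)_j$ are dense modulo $2\pi$. Hence $M^\ell\to I$ along some sequence of odd integers $\ell\to\infty$. Fix an odd $\ell\ge N$ with $C_1\|M^\ell-I\|\le c_1/2$.

Now sum (14) over $2\ell$ consecutive half-turns, and use (13) to replace $w^{k+j}$ by $M^jw^k$. We obtain
$$\mathcal E(w^{k+2\ell})\le(1-2c_1\ell\alpha+C\alpha^2)\,\mathcal E(w^k)+C\Delta\sqrt{\mathcal E(w^k)}+C\Delta^2 .$$
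For small $\alpha$, this implies $\sqrt{\mathcal E(w^{k+2\ell})}\le(1-c\alpha)\sqrt{\mathcal E(w^k)}+C\Delta$. Iterating, and using (13) for the intermediate indices, gives
$$|w^k|\le C\big(e^{-c\alpha k}|w_0|+\min\{k+1,1/\alpha\}\,\Delta\big). \tag{15}$$

**Step 3: The amplitude.** Lemma C.1(b) gives $|R^{k+1}-R^k|\le C(\alpha\vartheta|w^k|+\Delta)$. When we sum this using (15), the factor $\alpha$ cancels the sum of the geometric series:
$$|R^k-R_0|\le C\big(\vartheta|w_0|+(k+1)\Delta\big). \tag{16}$$

Suppose that $\vartheta|w_0|+(k+1)\Delta\le c_2R_0$ for a small constant $c_2$. Then (15), (16) and Lemma C.1(a) imply the hypotheses of the lemma for both passages of the next half-turn. By induction, the estimates hold throughout this range of $k$.

Each half-turn lasts between $R_0/2$ and $5R_0$. So the number $k$ completed by time $t$ satisfies $t/(5R_0)-2\le k\le2t/R_0$. Lemma C.1(a) extends (15) and (16) to all intermediate times. This proves both bounds of the theorem for sign paths, with $nh$ replaced by $t\le cR_0^2/\Delta$. The final inequality $\le R_0/2$ holds once $c$ is small. We also obtain $|z(t)|\le C_2|z_0|$ on this time interval.

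Finally, stop the path of Adam-DA when it first leaves the ball of radius $2C_2|z_0|$. Up to that time, it is a $\delta'$-sign path of $G$ with $\delta'=C(h+\sqrt\epsilon+\mu|z_0|)$, by Proposition 3.2 and the remark after (2). Continue it by the equation $\dot z_i=-G_i/(|G_i|+\delta')$, whose solutions are also $\delta'$-sign paths. The bound $|z(t)|\le C_2|z_0|$ shows that the stopping time is not reached in the stated range. Replacing $\delta'$ by $\delta$ changes only the constants. ∎

### C.2 Proof of Proposition 5.3 and Corollaries 5.4 and 5.5

**Proposition 5.3(i).** We have
$$\mathcal E(\xi,\eta)=\sum_{i,j}B_{ij}(\xi_i-\eta_j)^2.$$
For positive $B$, this vanishes on $X\times Y$ only at $0$. This proves Assumption 5.1(a).

Now fix the row and column sums of $B$. Then $B\mapsto T$ is an affine bijection from the real matrices with these sums onto the linear maps $Y\to X$. By Fubini's theorem, it suffices to verify (b) and (c) for almost every $T$ with $\|T\|<1$.

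A standard Gaussian $T$ has distinct nonzero singular values with a joint density. Each nontrivial rational relation in (c) therefore has probability zero. The eigenvectors in (b) are the multiples of $(\xi,\pm\mathrm i\eta)$, where $\xi,\eta$ is a pair of singular vectors. Each singular direction is uniformly distributed. Since $S\ne0$, at least one of $\ker P\cap X$ and $\ker Q\cap Y$ is a proper subspace. So (b) holds almost surely.

**Proposition 5.3(ii).** Here $Y=\{\eta:b^\top\eta=0\}$, so $T=0$. Also, $\ker S$ meets $X\times Y$ only at $0$. All three conditions follow. ∎

**Corollary 5.4.** The kernel of $S$ is spanned by $(\mathbf 1,0)$ and $(0,\mathbf 1)$. It meets $\ker A$ trivially, because $a$ and $b$ are positive. The other eigenvectors of $A$ are the multiples of $(a/|a|,\pm\mathrm ib/|b|)$. They lie in $\ker S$ only if $a$ and $b$ are both constant. For small $\alpha$, the matrix $J_\alpha$ has an eigenvalue close to $\mathrm i|a||b|$. Thus Assumption 2.1 holds.

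Since $\vartheta=\alpha$, the condition $\vartheta|w_0|\le cR_0$ can fail on the unit sphere only where $|p|+|q|\le C\alpha$. The functionals $p$ and $q$ are linearly independent, so this set has measure $O(\alpha^2)$. ∎

**Corollary 5.5.** Take the quadratic games whose Jacobians are at operator distance less than $\mu/4$ from $J_\alpha+\frac\mu2I$. They are strongly convex-strongly concave. As $\mu\to0$, their eigenvalues approach those of $J_\alpha$, which have positive real parts.

Apply Theorem 5.2 with $z_0$ a small positive multiple of $(\mathbf 1,\mathbf 1)$, and let $h,\epsilon\to0$. The amplitude stays above $R_0/2$ for all $nh\le c|z_0|/(\mu\log(1/\mu))$. This gives the lower bound on the constant in Definition 4.1. ∎
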